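# Exponential Lower Bounds for Interior-Penalty Methods on Linear Programs with One Complementarity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-penalty methods for mathematical programs with complementarity constraints are known to converge globally and superlinearly under standard assumptions. We show that, for two broad classes of strictly feasible log-barrier implementations, these results cannot be supplemented by a polynomial iteration bound. Our examples are linear programs with a single complementarity constraint, $6n+2$ variables, polynomial encoding length, and a unique, regular stationary point. The first bound concerns paths that start with a bounded ratio of penalty to barrier parameter and remain in a two-sided central neighborhood of any prescribed width. Such a path needs at least $2^{n-2}$ segments, however the two parameters are raised or lowered. This bound extends to interior-relaxation methods. The second bound is $\Omega(8^n/n)$ and concerns descent methods with monotone parameters, a bounded initial penalty, and a fraction-to-the-boundary rule. It applies to the Classic and Dynamic strategies of Leyffer, López-Calva, and Nocedal from every strictly feasible starting point.

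**Keywords:** MPCC, interior-point methods, exact penalty, central path, iteration complexity, lower bounds.

**AMS-MSC:** 90C33, 90C51, 90C60, 90C26.

## 1 Introduction

This paper is concerned with the number of iterations that interior methods need on mathematical programs with complementarity constraints (MPCCs). We consider the simplest such problems,

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & s_i(x)\ge 0,\quad i=1,\dots,M,\\
& x_1x_2=0,
\end{array}
\tag{1.1}
$$

where $f$ and the $s_i$ are affine, $x_1$ and $x_2$ are two scalar components of $x$, and the inequalities include $x_1\ge0$ and $x_2\ge0$. Problem (1.1) amounts to two linear programs, so it can be solved in polynomial time.

The interior-penalty method of Leyffer, López-Calva, and Nocedal [12] works instead with

$$
F_\pi(x)=f(x)+\pi x_1x_2,\qquad
\phi_{\mu,\pi}(x)=F_\pi(x)-\mu\sum_{i=1}^M\log s_i(x).
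\tag{1.2}
$$

It computes approximate stationary points of $\phi_{\mu,\pi}$ while driving the barrier parameter $\mu$ to zero and adjusting the penalty parameter $\pi$. Its limit points are C-stationary under MPCC-LICQ [12, Theorem 3.4], and it converges superlinearly near a regular solution [12, Theorem 4.5]. The global theory allows nonmonotone penalties and thereby also covers the interior-relaxation methods of [13, 15]. It does not estimate the work needed to get near a solution.

Efficiency has been pursued through the rules that update the parameters. Two rules, Classic and Dynamic, are proposed in [12], and the recent solver CCOpt [14] offers both monotone and nonmonotone strategies. Without the complementarity constraint, a suitable rule for $\mu$ gives a polynomial algorithm [16]. One may therefore ask whether a suitable rule for $(\mu,\pi)$ does the same for (1.1), at least when all assumptions of [12] hold and there are no spurious stationary points.

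Earlier negative results do not answer this question. They are of three kinds.

The first kind concerns linear programming. Deza, Nematollahi, and Terlaky [6] bend the central path with exponentially many redundant constraints. Allamigeon et al. [1, 2] prove that exponentially many segments may be needed to traverse a neighborhood of the central path, using coefficients with exponentially many bits. These bounds are polynomial in the length of the input.

The second kind concerns the complexity of stationarity. Finding a KKT point of a quadratic program is CLS-complete [7], even with two negative eigenvalues [10]. The Hessian of $F_\pi$ has only one negative eigenvalue, and in that case a local minimizer can be computed in polynomial time [10].

The third kind concerns other algorithms or other problem classes. Leyffer [11] shows that PIPA, a different interior method for MPCCs, may converge to a nonstationary point. Jarre [9] proves that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function, an unconstrained quartic, can require exponentially many segments.

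We answer the question negatively for both usual ways of implementing an interior method, path following and descent. The bounds are unconditional, exponential in the number of variables, and superpolynomial in the length of the input. We know of no earlier bound of this type for linear programs with a bounded number of complementarity constraints.

Several ingredients are borrowed. Our polytope is a homogeneous version of the sawtooth approximation of the square [3, 17], which is related to the folding construction of Ben-Tal and Nemirovski [4]. The repetition of constraints comes from [6], and the counting of segments follows [1, 9]. The main new difficulty is that two free parameters generate a central *surface*, and every route through a neighborhood of this surface must be excluded. We do so by exhibiting $2^n$ hyperplanes that the neighborhood meets only exponentially close to a hyperbola, for all values of the parameters.

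Section 2 presents the example and establishes its regularity. Section 3 treats path-following methods, including interior-relaxation methods. Section 4 treats descent methods, and Section 5 applies the result to Classic and Dynamic. Section 6 discusses what the bounds leave open.

## 2 A Linear Program with One Complementarity Constraint

The example depends on integers $n\ge1$, $K\ge2$, $R\ge0$ and a rational number $\beta>0$. We set

$$
N=6n,\qquad L=8K,\qquad h_j=2^{-j},\qquad h=h_N,\qquad \eta=8h,
$$

and assume throughout that $2^N\ge L$. The variables are $x=(y,x_1,x_2)$ with $y=(y_1,\dots,y_N)$, and $y_0$ denotes the constant 1. Define the linear functions

$$
w_j(x)=\sum_{i=1}^j\left(2h_iy_i+h_i^2x_1\right),\qquad j=1,\dots,N.
$$

The MPCC is

$$
\begin{aligned}
\text{minimize}\quad & \beta x_2 && &&\text{(2.1a)}\\
\text{subject to}\quad & y_j+h_jx_1\pm y_{j-1}\ge0, && j=1,\dots,N, &&\text{(2.1b)}\\
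& x_2-w_N(x)-\eta\ge0, && &&\text{(2.1c)}\\
& x_1\le L,\quad x_2\le5,\quad y_N\le2, && &&\text{(2.1d)}\\
& x_2-w_{3k+1}(x)\ge0, && k=0,\dots,n-1\quad(R\text{ copies each}), &&\text{(2.1e)}\\
& x_1+1\ge0 && (2nK^2R\text{ copies}), &&\text{(2.1f)}\\
& 0\le x_1\perp x_2\ge0. && &&\text{(2.1g)}
\end{aligned}
$$

Let $P$ be the polyhedron defined by the linear inequalities, including $x_1,x_2\ge0$. There are $M=2N+6+nR(1+2K^2)$ of them. We denote by $\mathcal R$ the indices of the repeated constraints (2.1e) and (2.1f), which are absent when $R=0$.

From (2.1b) and (2.1d) we get $-h_jL\le y_j\le 2+h_jL$ on $P$. Hence $P$ has $\ell_1$-diameter at most $2N+3L+5$. Every $s_i$ is at most $3L$ on $P$, because the left side of (2.1b) is at most $2(y_j+h_jx_1)\le 4+2L$ and $w_j\ge-L/3$. With $e$ the vector of ones, the point $\bar x=(e,1,4)$ satisfies $s_i(\bar x)\ge h$ for all $i$.

**Definition 2.1** *A point $x\in\operatorname{int}P$ is* centered *for $(\mu,\pi)$, where $\mu>0$ and $\pi\in\mathbb R$, if there are multipliers $\lambda_i$ such that*

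$$
\Big\|\nabla F_\pi(x)-\sum_{i=1}^M\lambda_i\nabla s_i\Big\|_\infty\le K\mu,
\qquad
\frac{\mu}{K}\le\lambda_is_i(x)\le K\mu,\quad i=1,\dots,M.
\tag{2.2}
$$

*The set of points that are centered for at least one pair $(\mu,\pi)$ is denoted by $\mathcal N$.*

Suppose that the slack variables of a method equal the constraint values, as they do after a strictly feasible start. Then a point that passes the stopping test [12, (2.7)] with $\epsilon_{pen}\le(1-1/K)\mu$ is centered.

We now describe the projection of $P$ on the $(x_1,x_2)$-plane. For $a\in[0,L]$, define

$$
\hat y_0(a)=1,\qquad \hat y_j(a)=|\hat y_{j-1}(a)|-h_ja,\qquad X(a,b)=(\hat y(a),a,b).
$$

Let $g_j(a)=w_j(X(a,b))$, which does not depend on $b$, and let $g=g_N+\eta$. Let $O_j$ be the set of odd multiples of $h_j$ in $(0,1)$.

**Lemma 2.2** *The following statements hold for $j=1,\dots,N$ and $a\in[0,L]$.*

1. *If $x\in P$, then $w_j(x)\ge g_j(x_1)$. For $j=N$, equality holds only if $y=\hat y(x_1)$.*

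2. *We have*
$$
a\,g_j(a)=1-\hat y_j(a)^2,\qquad
|\hat y_j(a)|=\min_{m\in O_j}|1-ma|,\qquad
g_j(a)=\max_{m\in O_j}(2m-m^2a).
\tag{2.3}
$$

3. *We have*
$$
g(a)\ge 2m-m^2a\ \text{ for all } m\in[0,1],\qquad g(a)\le 1/a+\eta\ \text{ if } a>0.
\tag{2.4}
$$

4. *Every $x\in P$ satisfies $x_2\ge g(x_1)$. Conversely, $X(a,b)\in P$ whenever $g(a)\le b\le5$.*

**Proof.** Put $d_i=y_i-|y_{i-1}|+h_ix_1\ge0$ and $u_i=y_i-\hat y_i(x_1)$. Then $u_0=0$ and $u_i=d_i+\kappa_iu_{i-1}$ for some $\kappa_i\in[-1,1]$. Therefore

$$
w_j(x)-g_j(x_1)=\sum_{i=1}^j d_i\Big(2h_i+\sum_{l=i+1}^j2h_l\,\kappa_{i+1}\cdots\kappa_l\Big)\ge 2h_j\sum_{i=1}^jd_i,
$$

which proves Part 1.

The first identity in (2.3) follows by telescoping:

$$
a\,g_j(a)=\sum_{i=1}^j\left[(\hat y_i+h_ia)^2-\hat y_i^2\right]=\sum_{i=1}^j\left(\hat y_{i-1}^2-\hat y_i^2\right).
$$

For the second, let $a>0$. The case $j=1$ is immediate. If $m$ is a point of $O_j$ nearest to $1/a$, then one of $m\pm h_{j+1}$ is a point of $O_{j+1}$ nearest to $1/a$. The induction step follows from

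$$
\big||1-ma|-h_{j+1}a\big|=\min_\pm|1-(m\pm h_{j+1})a|.
$$

The first two identities imply the third, and the case $a=0$ follows by continuity.

The upper bound in (2.4) is clear from (2.3). If $a\ge1$, then $1/a$ lies within $h$ of $O_N$, and so

$$
g(a)\ge 1/a-h^2a+\eta\ge 1/a\ge 2m-m^2a.
$$

If $a\le1$, the point $1-h\in O_N$ gives $g(a)\ge2-a$, which is at least $2m-m^2a$ for all $m\in[0,1]$. This proves Part 3.

The first claim of Part 4 follows from Part 1 and (2.1c). For the second, (2.3) gives $|\hat y_N(a)|\le\max\{1,hL\}=1$, and (2.3) and (2.4) give $g\ge g_j$, so that (2.1e) holds. The remaining constraints hold by construction. □

Throughout the paper we write

$$
q(x)=x_1x_2-1.
$$

By (2.4) with $m=1/x_1$, we have $q(x)\ge0$ at every point of $P$ with $x_1\ge1$. Thus the lower boundary of the projection follows the hyperbola $x_1x_2=1$ to within $\eta$ for $1\le x_1\le L$. For $x_1\le1$ it continues along a line to the axis $x_1=0$.

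The next result shows that the theory of [12] applies to (2.1) in its strongest form.

**Lemma 2.3** *Let $x^*=X(0,g(0))=(e,0,2+6h)$.*

1. *MPCC-LICQ holds at every feasible point of (2.1). The point $x^*$ is the only C-stationary point, it is the solution, and it satisfies Assumptions 4.2 of [12] (strong stationarity, MPCC-LICQ, strict complementarity, and MPCC-SOSC).*

2. *If $\pi\ge2^N\beta$, then $x^*$ is the only KKT point of the penalty problem $\min\{F_\pi(x):x\in P\}$.*

**Proof.** By (2.4) with $m=1/L$, we have $x_2\ge1/L$ on $P$. The feasible set of (2.1) is therefore $P\cap\{x_1=0\}$. On this set $y$ lies in the simplex $1\le y_1\le\dots\le y_N\le2$, so $w_j\le w_N\le4$. The repeated constraints and the constraints (2.1b) with the plus sign are then inactive. The active constraints are $x_1\ge0$, a proper subset of the $N+1$ inequalities that define the simplex, and at most one of (2.1c) and $x_2\le5$. Their gradients form a block triangular matrix of full row rank, which is MPCC-LICQ.

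A C-stationary point is a KKT point of the linear program $\min\{\beta x_2:x\in P,\ x_1=0\}$, whose only solution is $x^*$ by Lemma 2.2. Exactly $N+2$ constraints are active at $x^*$. Constraint (2.1c) has multiplier $\beta>0$, and the $j$th active constraint in (2.1b) has multiplier $2\beta\sum_{i=j}^Nh_i>0$. Since $x_2^*>0$, the point is strongly stationary and has no nonzero critical direction. This proves Part 1.

A KKT point $x$ of the penalty problem minimizes $\pi x_2x_1'+(\beta+\pi x_1)x_2'$ over $x'\in P$. Hence $x_2=g(x_1)$. Suppose that $x_1>0$, and let $m\in O_N$ attain the maximum in (2.3) on an interval with right endpoint $x_1$. Then $m\le1/x_1+h$, so $mx_1\le2$ and

$$
x_2-m^2x_1=\eta+2mx_1(1/x_1-m)\ge 4h.
$$

The direction $(-1,m^2)$ is feasible in the projection of $P$. The derivative of $F_\pi$ along it is

$$
\beta m^2-\pi(x_2-m^2x_1)\le\beta-4\pi h<0,
$$

a contradiction. Thus $x_1=0$, and $x=x^*$ by Lemma 2.2. A KKT point exists because $P$ is a polytope. □

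The choice $\beta=2^{-N}$ is allowed in Section 3. In that case the penalty problem has no spurious KKT point for any $\pi\ge1$.

We close this section with two consequences of Definition 2.1.

**Lemma 2.4** *If $x$ is centered for $(\mu,\pi)$ with multipliers $\lambda$, then for every $x'\in P$,*

$$
\sum_{i\in\mathcal R}\lambda_i\big(s_i(x')-s_i(x)\big)\le\nabla F_\pi(x)^T(x'-x)+42nK^2\mu,
\tag{2.5}
$$

$$
0\le\sum_{i=1}^M\lambda_is_i(x')\le\nabla F_\pi(x)^T(x'-x)+3MK^2\mu.
\tag{2.6}
$$

**Proof.** The first condition in (2.2) and the bound on the diameter of $P$ give

$$
\sum_{i=1}^M\lambda_i\big(s_i(x')-s_i(x)\big)\le\nabla F_\pi(x)^T(x'-x)+K\mu(2N+3L+5).
$$

Each of the $2N+6$ terms with $i\notin\mathcal R$ is at least $-K\mu$, and $4N+3L+11\le42nK$. This yields (2.5). Inequality (2.6) follows from $\sum_i\lambda_is_i(x)\le MK\mu$ and $M+2N+3L+5\le3MK$. □

## 3 Lower Bound for Path-Following Methods

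A path-following method generates a polygonal path whose segments stay in a central neighborhood. As in [1, 2], we bound the number of iterations by counting segments. We only ask that the path lie in $\mathcal N$. Every point of the path may have its own parameters and multipliers, and these need not vary monotonically or even continuously.

In this section $\beta>0$ is arbitrary and

$$
R=10^9n^2K^5,
\tag{3.1}
$$

so that $M=O(n^3K^7)$. We have not tried to optimize the constants.

### 3.1 Paths Generated by the Interior-Penalty Method

Consider the $2^n$ numbers

$$
\mathcal C=\Big\{\sum_{i=1}^n b_i8^{-i}\ :\ b_i\in\{1,2\}\Big\}\subset[1/8,\,2/7].
$$

For each $k$, the function $g_{3k+1}$ describes a polygon tangent to the hyperbola. When $1/x_1\in\mathcal C$, the active edges of all $n$ polygons have their points of tangency on the same side of $x_1$. The barrier terms of (2.1e) then push along the level curve of $x_1x_2$, away from the solution. No value of $\pi$ can balance a force in that direction. The next lemma makes this argument precise.

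**Lemma 3.1** *Let $R$ be given by (3.1). If $x\in\mathcal N$ and $1/x_1\in\mathcal C$, then $q(x)<128h$.*

**Proof.** Let $x$ be centered for $(\mu,\pi)$, put $v=1/x_1$ and $q=q(x)$, and suppose that $q\ge128h$. Note that $7/2\le x_1\le8$ and $q\le39$. We construct a point $x'$ that violates (2.5).

*The Comparison Point.* Let $H_k=8^{-k}$. Since $H_{n-1}^2=64h$, there is an index $l\in\{0,\dots,n-1\}$ with

$$
H_l^2\le q<64H_l^2.
$$

Define

$$
A=20000\,nK^2,\qquad \varepsilon=H_l/A,\qquad x'=X\big((1+\varepsilon)x_1,\,(1-\varepsilon)x_2\big),\qquad q'=q(x').
$$

Then $x_1'\le9\le L$, $x_2'\le5$, and

$$
q'=q-\varepsilon^2(1+q)\ge q-40\varepsilon^2\ge(1-40/A^2)\,q\ge72h\ge\eta x_1'.
\tag{3.2}
$$

Hence $x_2'\ge1/x_1'+\eta$, and $x'\in P$ by Lemma 2.2. The penalty parameter cancels from the directional derivative:

$$
\nabla F_\pi(x)^T(x'-x)=\pi x_2\,\varepsilon x_1-(\beta+\pi x_1)\,\varepsilon x_2=-\varepsilon\beta x_2\le0.
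\tag{3.3}
$$

*Change in the Repeated Constraints.* Fix $k\in\{0,\dots,n-1\}$, and write

$$
z_k(x)=x_2-w_{3k+1}(x),\qquad p_k=|\hat y_{3k+1}(x_1)|,\qquad p_k'=|\hat y_{3k+1}(x_1')|.
$$

Parts 1 and 2 of Lemma 2.2 give $0<z_k(x)\le(q+p_k^2)/x_1$ and $z_k(x')=(q'+p_k'^2)/x_1'$. Therefore

$$
\frac{z_k(x')-z_k(x)}{z_k(x)}\ge\frac{\rho_k-\varepsilon}{1+\varepsilon},
\qquad\text{where}\quad
\rho_k=\frac{q'-q+p_k'^2-p_k^2}{q+p_k^2}.
\tag{3.4}
$$

Divide $[0,1]$ into cells of length $H_k$. Their midpoints form the set $O_{3k+1}$. Since $v\in\mathcal C$, the distance from $v$ to the left end of its cell lies in $[H_k/8,\,2H_k/7]$. If $m_k$ is the midpoint of this cell, then $m_k-v\in[3H_k/14,\,3H_k/8]$, and (2.3) gives

$$
p_k=m_kx_1-1\in[3H_k/4,\ 3H_k].
$$

Suppose first that $H_k\ge3\varepsilon$. Then $0<v-1/x_1'\le2\varepsilon/7<H_k/8$, so $1/x_1'$ lies in the same cell as $v$. Hence $p_k'=m_kx_1'-1\ge p_k+\varepsilon$. If instead $H_k<3\varepsilon$, then $p_k'^2-p_k^2\ge-81\varepsilon^2$. In both cases, (3.2) yields

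$$
\rho_k\ge-\frac{121\varepsilon^2}{q}\ge-\frac{121}{A^2}.
\tag{3.5}
$$

The index $l$ belongs to the first case, and so

$$
\rho_l\ge\frac{\tfrac32H_l\varepsilon-40\varepsilon^2}{73H_l^2}\ge\frac1{73A}.
\tag{3.6}
$$

*The Contradiction.* Multiply (3.4) by $\lambda_is_i(x)\in[\mu/K,K\mu]$ and sum over all copies of (2.1e). By (3.5) and (3.6), these constraints contribute to the left side of (2.5) at least

$$
\frac{R\mu}{1+\varepsilon}\left(\frac1{73AK}-\frac{121nK}{A^2}\right)-nKR\mu\varepsilon
\ \ge\ \frac{R\mu}{200AK}-nKR\mu\varepsilon.
$$

Each copy of (2.1f) contributes at least $\mu\varepsilon x_1/(K(x_1+1))\ge\mu\varepsilon/(2K)$, so these copies together contribute at least $nKR\mu\varepsilon$. The left side of (2.5) is therefore at least

$$
\frac{R\mu}{200AK}=250\,nK^2\mu.
$$

By (3.3), the right side is at most $42nK^2\mu$, a contradiction. □

**Theorem 3.2** *Let $R$ be given by (3.1). Suppose that a polygonal path contained in $\mathcal N$ starts at a point that is centered for some $(\mu,\pi)$ with $\pi\le K\mu$, and ends at a point with $x_1x_2<1$. Then the path has at least $2^{n-2}$ segments.*

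**Proof.** We first show that the starting point $x$ satisfies $x_1>8$. Suppose not, and put $x'=X(x_1+1,x_2)$. The functions $g_j$ are decreasing by (2.3). Hence $x'\in P$, and no left side of (2.1e) is smaller at $x'$ than at $x$. Each copy of (2.1f) increases by 1 and has a multiplier of at least $\mu/(9K)$. Inequality (2.5) then gives $2nKR/9\le5K+42nK^2$, contrary to (3.1).

The endpoint has $q<0$ and hence $x_1<1$. The path therefore meets all $2^n$ hyperplanes $x_1=1/v$, $v\in\mathcal C$. It remains to show that one segment meets at most four of them.

Suppose that a segment meets five. Then it meets those of five consecutive elements $v_1<\dots<v_5$ of $\mathcal C$. The numbers $v_1,v_3,v_5$ have the same last digit $b_n$, so

$$
(v_3-v_1)(v_5-v_3)\ge 8^{2-2n}=64h.
$$

On the segment we have $x_2=\alpha+\alpha'x_1$ for some constants $\alpha,\alpha'$. In terms of $v=1/x_1$,

$$
v^2q=\alpha'+\alpha v-v^2.
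$$

This quadratic is nonnegative at $v_1$ and $v_5$, so its value at $v_3$ is at least $(v_3-v_1)(v_5-v_3)\ge64h$. By Lemma 3.1, that value is less than $(2/7)^2\cdot128h<11h$, a contradiction. □

The assumption $\pi\le K\mu$ was used only to obtain $x_1>8$. The bound therefore holds for any initial parameters if the path starts in that region.

The theorem is not vacuous, as we now show.

**Lemma 3.3** *For every $\mu>0$, the minimizer of $\phi_{\mu,0}$ can be joined to points arbitrarily close to $x^*$ by polygonal paths in $\mathcal N$.*

**Proof.** We use Browder's theorem [5]: if $P$ is compact and convex and $\Phi:[0,1]\times P\to P$ is continuous, then $\{(t,x):\Phi(t,x)=x\}$ has a connected subset that meets both $t=0$ and $t=1$. Let $\bar\pi=2^N\beta$ and $\bar\mu>0$, and define $\Phi(t,x)$ as the minimizer over $x'$ of

$$
\nabla F_{t\bar\pi}(x)^Tx'-\bar\mu\sum_i\log s_i(x').
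$$

This map is continuous, and its fixed points are the stationary points of $\phi_{\bar\mu,t\bar\pi}$. Adjoin the central path for $\pi=0$ to the set given by Browder's theorem. We obtain a connected set of exact stationary points that contains the minimizer of $\phi_{\mu,0}$ and a stationary point of $\phi_{\bar\mu,\bar\pi}$. By (2.6) and Lemma 2.3, the latter tends to $x^*$ as $\bar\mu\to0$.

Exact stationary points lie in the interior of $\mathcal N$, as the choice $\lambda_i=\mu/s_i(x)$ at nearby points shows. The result follows because every component of an open set is polygonally connected. □

### 3.2 Extension to Interior-Relaxation Methods

Interior-relaxation methods [13, 14, 15] replace complementarity by $x_1x_2\le\theta$. As observed in [12, Section 3.2], the multiplier $\xi$ of this constraint acts as a penalty parameter: the gradient of the Lagrangian is $\nabla F_\xi(x)-\sum_i\lambda_i\nabla s_i$. We call $x\in\operatorname{int}P$ *centered for the relaxation* with parameters $(\mu,\theta)$ if, for some $\xi>0$, conditions (2.2) hold with $\pi=\xi$ and $\mu/K\le\xi(\theta-x_1x_2)\le K\mu$.

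**Corollary 3.4** *Let $R$ be given by (3.1). Suppose that every point of a polygonal path is centered for the relaxation with some parameters $(\mu,\theta)$, that $\theta\ge5L+1$ at the first point, and that $x_1x_2<1$ at the last. Then the path has at least $2^{n-2}$ segments.*

**Proof.** The path lies in $\mathcal N$. At its first point $\theta-x_1x_2\ge1$, so $\xi\le K\mu$ and Theorem 3.2 applies. □

In the same way, Theorem 3.2 covers any differentiable penalty term $\psi(x_1x_2)$, with $\psi'(x_1x_2)$ in the role of $\pi$. Quadratic penalties and augmented Lagrangians for the constraint $x_1x_2=0$ are examples.

## 4 Lower Bound for Descent Methods

Codes for nonconvex problems usually enforce descent of the barrier function rather than membership in a neighborhood, so their iterates may leave $\mathcal N$. In this section we prove a bound for such methods. The repeated constraints are not needed: any $R\ge0$ is allowed.

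We index all inner iterations consecutively by $j$. The point $x^0$ is the approximate solution of the first barrier problem, and the work needed to find it is not counted. For $j\ge1$, step $j$ leads from $x^{j-1}$ to $x^j$ and uses the parameters $(\mu^j,\pi^j)$. We write $\phi_j=\phi_{\mu^j,\pi^j}$.

**Assumptions 4.1** *The iterates lie in $\operatorname{int}P$ and satisfy the following conditions.*

1. *The point $x^0$ is centered for $(\mu^0,\pi^0)$, where $\mu^0\le1$ and $0\le\pi^0\le K$.*

2. *The sequence $\{\mu^j\}$ is positive and nonincreasing, and $\{\pi^j\}$ is nondecreasing.*

3. *Every step satisfies $\phi_j(x^j)\le\phi_j(x^{j-1})$ and at least one of the following:*

   *(a) $s_i(x^j)\ge s_i(x^{j-1})/K$ for all $i$;*

   *(b) $s_i(x^j)\le Ks_i(x^{j-1})$ for all $i$;*

   *(c) $\phi_j\le\phi_j(x^{j-1})$ on the whole segment $[x^{j-1},x^j]$.*

4. *If $\pi^{j+1}>\pi^j$ and $\pi^j+\beta<2^N$, then $x^j$ is centered for $(\mu^j,\pi^j)$ and $\pi^{j+1}\le K\pi^j$.*

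Nothing else is assumed about the search directions. Condition 3(a) is the fraction-to-the-boundary rule with $\tau=1-1/K$. Condition 3(b) holds for a primal-dual Newton step, with any Hessian modification and any $\tau<1$, provided that the primal and dual step lengths are equal and at most 1 and that $(K-2)\lambda_is_i\ge\mu$ for all $i$. Indeed, the equation $\lambda_i\Delta s_i+s_i\Delta\lambda_i=\mu-\lambda_is_i$ and positivity of the new multipliers bound the growth factor of $s_i$ by $2+\mu/(\lambda_is_i)$. Condition 4 is void when $\beta=2^N$; the penalty may then be raised at any iteration and by any amount.

**Theorem 4.2** *Suppose that $100MNK^4\le\beta\le2^N$ and that Assumptions 4.1 hold. Then $x_1^j\ge2K$, and consequently $x_1^jx_2^j\ge1$ and $\min\{x_1^j,x_2^j\}\ge1/L$, for all*

$$
j<\frac{8^n}{32\sqrt{MNK^5}}.
$$

**Proof.** Let $B(x)=\sum_i\log(3L/s_i(x))\ge0$, and define

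$$
\Psi_j(x)=\pi^jq(x)+\beta(x_2-1/L)+\mu^jB(x),\qquad \omega_j=\pi^j+\beta/L\ge1.
$$

The functions $\Psi_j$ and $\phi_j$ differ by a constant. Since $x_1\le L$,

$$
\Psi_j(x)\ge\omega_j\,q(x)\quad\text{for all }x\in\operatorname{int}P.
\tag{4.1}
$$

Put $V_0=\Psi_0(x^0)$ and $V_j=\Psi_j(x^{j-1})$ for $j\ge1$. By descent, $\Psi_j(x^j)\le V_j$. Monotonicity of the parameters then gives

$$
V_{j+1}\le V_j+(\omega_{j+1}-\omega_j)\,q(x^j).
\tag{4.2}
$$

By (4.1) we have $q(x^j)\le V_j/\omega_j$, so (4.2) shows that $V_j/\omega_j$ is nonincreasing. We will show that this ratio becomes exponentially small before the iterates leave the region $x_1>4K$. Write

$$
D=3MK^2,\qquad E=8MNK^3,\qquad \delta=LE/2^N,
$$

and note that $LE=64MNK^4<\beta$.

*The First Barrier Problem.* Apply (2.6) at $x^0$ with $x'=X(L,g(L))$. Since $x_2^0\ge g(L)$, we get $\beta(x_2^0-g(L))\le5KL+D$. With $g(L)\le1/L+\eta$ and $\beta\eta\le8$, this becomes

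$$
\beta(x_2^0-1/L)\le5KL+D+8\le E.
\tag{4.3}
$$

Hence $x_2^0<2/L$, and (2.4) with $m=2/L$ gives $x_1^0>L/2=4K$.

Next apply (2.6) with $x'=\bar x$. It gives $h\lambda_i\le5K+4(\beta+KL)+D\le5\beta$ for all $i$. Therefore $s_i(x^0)\ge\mu^0/(5K4^N)$ and $3L/s_i(x^0)\le8^N/\mu^0$. Since $\mu^0\le1$, it follows that $\mu^0B(x^0)\le3MN$. Together with (4.3) and $\pi^0q(x^0)\le5KL$, we obtain

$$
V_0\le10KL+D+8+3MN\le3MNK^2,
\tag{4.4}
$$

where we have used $M\ge18$, $N\ge6$, and $K\ge2$.

*Increases of the Penalty Parameter.* Let $J$ be the first index with $\pi^J+\beta\ge2^N$, or $J=\infty$ if there is none. Suppose that $j<J$ and $\pi^{j+1}>\pi^j$. Then $x=x^j$ is centered, and (2.6) with $x'=X(x_1,g(x_1))$ gives $(\beta+\pi^jx_1)(x_2-g(x_1))\le D$. By (2.4),

$$
q(x^j)\le\frac{Dx_1}{\beta+\pi^jx_1}+\eta x_1\le\frac D{\omega_j}+\eta L.
$$

For every $j<J$ we have $\omega_{j+1}\le K\omega_j\le K2^N$, and hence $(\omega_{j+1}-\omega_j)/\omega_j\le K\log(\omega_{j+1}/\omega_j)$. Summing (4.2) and using (4.4), we find that

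$$
V_j\le3MNK^2+DK\log(K2^N)+\eta LK2^N\le3MNK^2+6MNK^3+64K^2\le E
\tag{4.5}
$$

for all $j\le J$. Since $\omega_0\ge\beta/L$, and $\omega_J\ge2^N/L$ when $J$ is finite, monotonicity of $V_j/\omega_j$ gives

$$
V_j/\omega_j<1\ \text{ for all } j,\qquad V_j/\omega_j\le\delta\ \text{ for } j\ge J.
\tag{4.6}
$$

A point with $1\le x_1\le4K$ has $q\ge0$ and $x_2\ge2/L$, so $\Psi_j\ge\beta/L>E$ there. By (4.5), such a point can satisfy $\Psi_j\le V_j$ only if $j>J$. Combining this with (4.1) and (4.6), we conclude:

$$
\text{If the set }\{\Psi_j\le V_j\}\text{ contains a point with }1\le x_1\le4K,\text{ then }q\le\delta\text{ on this whole set.}
\tag{4.7}
$$

*Length of a Step.* Let $x,x'\in P$ satisfy $x_1,x_1'\ge1$ and $s_i(x')\le Ks_i(x)$ for all $i$. Then $(Kx-x')/(K-1)\in P$, so $\ell(x')\le K\ell(x)$ for every affine function $\ell$ that is nonnegative on $P$. By (2.4) we may take $\ell(u)=u_2+u_1/x_1^2-2/x_1$. For this function,

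$$
\ell(x)=\frac{q(x)}{x_1},\qquad \ell(x')\ge\frac{(x_1-x_1')^2}{x_1'x_1^2},
$$

and therefore

$$
(x_1-x_1')^2\le KL^2q(x).
\tag{4.8}
$$

Let $T$ be the first index with $x_1^T<2K$; if there is none, the theorem holds. The intervals

$$
I_j=\{a\in[2K,4K]:x_1^j\le a\le x_1^{j-1}\},\qquad j=1,\dots,T,
$$

cover $[2K,4K]$. We claim that each has length at most $L\sqrt{K\delta}$. Let $I_j$ be nonempty, so that $x_1^j\le4K$ and $x_1^{j-1}\ge2K$.

In case 3(a), we have $x_1^j\ge2$. Then $q(x^j)\le\delta$ by (4.7), and the claim follows from (4.8) with $x=x^j$ and $x'=x^{j-1}$.

In case 3(b), (4.1) and (4.6) give $q(x^{j-1})<1$, so $x_2^{j-1}<1/K$ and $x_2^j<1$. By (2.4) with $m=1$, this forces $x_1^j>1$. Then $q(x^{j-1})\le\delta$ by (4.7), and we use (4.8) with $x=x^{j-1}$ and $x'=x^j$.

In case 3(c), let $I_j=[a,b]$ with $a<b$, and take the two points of the segment at which $x_1=a$ and $x_1=b$. At their midpoint, (4.7) gives

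$$
\delta\ge q\ge\frac{a+b}{2}\cdot\frac{1/a+1/b}{2}-1=\frac{(b-a)^2}{4ab}\ge\frac{(b-a)^2}{L^2}.
$$

This proves the claim. Hence

$$
T\ge\frac{2K}{L\sqrt{K\delta}}=\frac{8^n}{32\sqrt{MNK^5}}.\qquad\square
$$

With $R=0$, the encoding length of the example is polynomial in $n$ and $\log K$. The bound thus remains exponential even if $K$ is as large as $2^n$.

## 5 Consequences for the Classic and Dynamic Strategies

We now apply Theorem 4.2 to the two algorithms in [12, Figures 3 and 4]. Classic multiplies $\pi$ by 10 when a barrier problem has been solved and $\min\{x_1,x_2\}>\mu^\gamma$. Dynamic may also do so after any inner iteration at which this inequality holds. We use the values from [12]: the initial penalty is 1, the first barrier parameter is $0.1$, and $\gamma=0.4$.

**Corollary 5.1** *Let $K=200$, $R=0$, and $n\ge9$, so that (2.1) has $6n+2$ variables and $12n+6$ linear inequalities. Suppose that the barrier parameters are nonincreasing and that $\epsilon_{pen}\le\mu/2$. Suppose also that the inner algorithm keeps the slacks equal to the constraint values, never increases the current barrier function, and obeys a fraction-to-the-boundary rule with $\tau\le0.995$. Then, from every strictly feasible starting point, $\Omega(8^n/n)$ inner iterations are needed to reduce the complementarity product below 1*

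1. *by Classic, applied to (2.1) with any $\beta\in[100MNK^4,\,2^N]$; and*

2. *by Dynamic, applied to (2.1) with $\beta=2^N$ and written in the variables $(y,\,16x_1,\,x_2/16)$.*

**Proof.** For $n\ge9$ we have $100MNK^4\le2^N$. If the first barrier problem is solved, its approximate solution serves as $x^0$. (Iterations are counted from this point, as in Section 4; if it is never reached, the algorithm produces no outer iterate.) Conditions 2 and 3(a) of Assumptions 4.1 hold by hypothesis.

Classic changes $\pi$ only at points that pass the stopping test, and only by the factor $10\le K$. Hence Conditions 1 and 4 hold.

For Dynamic, Condition 4 is void. The change of variables preserves the complementarity product and the barrier function. It alters the dual residual by a factor of at most 16, so a point that passes the stopping test is still centered. Since $x_2/16\le5/16<0.1^{0.4}$ on $P$, the penalty is not increased during the first barrier problem, and Condition 1 holds.

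In both cases Theorem 4.2 applies, with $MN=O(n^2)$. □

The conclusion refers to the iterates from the solution of the first barrier problem onward. A starting point may of course be nearly complementary, but solving the first barrier problem leads to the region $x_1>4K$.

The corollary allows any decreasing rule for $\mu$, including the superlinear rules of [12, Section 4]. For Classic, the coefficient $\beta$ can be taken to be $O(n^2)$, and all variables are bounded by constants independent of $n$.

## 6 Conclusions

One complementarity constraint is enough to destroy the polynomial complexity of log-barrier path following. This happens on problems that satisfy the global and local assumptions of [12] and can be solved by linear programming. Within the neighborhood (2.2), no rule for updating the barrier, penalty, or relaxation parameters avoids the exponential cost once the path starts with a bounded ratio $\pi/\mu$. The monotone descent methods of Section 4 do not avoid it by leaving the neighborhood.

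The results are consistent with upper bounds that are polynomial in the reciprocal of a stationarity tolerance [8, 18]. The product $x_1x_2$ decreases along the lower boundary of our polytope at an exponentially small rate. A code with fixed tolerances may therefore stop and report local infeasibility instead of performing all the iterations.

Several cases remain open. Theorem 3.2 uses repeated constraints and a two-sided neighborhood whose width is fixed before the example is chosen, so it does not cover one-sided neighborhoods or reweighted barriers. Theorem 4.2 does not cover nonmonotone parameters or an initial penalty as large as $\|\nabla f\|$. Both theorems assume that the iterates satisfy the linear constraints. A polynomial interior-penalty method for (1.1), if one exists, must lie outside both classes.
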